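# The Query Complexity of Policy Optimization via REPS

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative entropy policy search (REPS) obtains a policy by minimizing a log-sum-exp function of state values. Pacchiano, Lee, Bartlett and Nachum (2021) showed that $O(1/\epsilon^2)$ exact gradients of this dual objective yield an $\epsilon$-optimal policy, and asked whether working with the dual alone is inherently slow. We determine the optimal rate. It is governed by the number $k$ of distinct regularization levels at which the objective is queried. For fixed $k$ and a fixed discount factor $\gamma\ge1/2$, the number of queries that is necessary and sufficient is $\widetilde\Theta(\min\{|\mathcal S|,\epsilon^{-1/k}\})$. Thus the rate of a single REPS problem can be improved to $1/\epsilon$ and no further, and a polylogarithmic rate requires annealing. The upper bounds use deterministic first-order methods. The lower bound holds for randomized methods that choose their levels adaptively and receive exact derivatives of any fixed order. Its proof rests on a new Turán-type inequality for exponential polynomials.

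## 1 Introduction

Relative entropy policy search (Peters et al., 2010) adds a Kullback–Leibler penalty to the linear program of a Markov decision process (MDP) and passes to the dual. The result is a smooth, unconstrained convex problem with one variable per state. Any solver can be applied to it, and a policy is read off from the solver's output by a softmax of the advantages.

Pacchiano et al. (2021) gave convergence guarantees for this procedure. With exact gradients, their bound for accelerated gradient descent is of order $|\mathcal S|^{3/2}(1-\gamma)^{-2}\epsilon^{-2}$, up to logarithms. They left two questions. The first is whether a purely dual method can match the $O(1/\epsilon)$ rate of saddle-point methods, or whether the dual objective imposes a limit. The second is what happens when REPS is applied in several rounds, each solved inexactly.

A lower bound for these questions faces an obstacle. Oracle lower bounds usually rely on a function that, near each query, does not depend at all on the part of the instance that remains hidden. The REPS objective is analytic, and every state-action pair contributes to every gradient. The contribution may be exponentially small, but an exact oracle reports it, and a method can try to isolate it by combining nearby queries.

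In this paper we answer both questions for exact oracles. With $k$ regularization levels, the best worst-case error after $T$ queries is $T^{-k}$ up to logarithmic factors, as long as the number of states is at least a constant multiple of $kT$. To overcome the obstacle, we show that the contributions of the hidden states can be reproduced *exactly*, at all past queries at once, by a tiny change in the reference weights of the other actions. A little randomness in those weights then conceals the hidden states.

## 2 Related Work

Zimin and Neu (2013) and Neu et al. (2017) analyze iterated REPS as mirror descent with exact inner solutions. Bas-Serrano and Neu (2019) obtain an $O(1/\epsilon)$ rate from the saddle-point formulation, and Bas-Serrano et al. (2021) study a variant of REPS based on $Q$-functions. The closest work is that of Pacchiano et al. (2021), whose objective and assumptions we adopt. We know of no earlier oracle lower bound for this objective.

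General lower bounds for convex optimization use smoothed maxima of shifted linear forms (Nemirovski and Yudin, 1983; Guzmán and Nemirovski, 2015). Garg et al. (2021) start from a softmax, but modify it to remove the local dependence on hidden terms. None of these functions is the dual of an MDP. We keep their idea of a staircase of shifts. Our way of exposing random shifts a few at a time is a discrete relative of the argument of Loginov et al. (2026).

Dorn (2026) limits the information in exact answers by adding a random polynomial to the objective. We use the same principle, but our perturbation has to stay within the class of REPS objectives. The density comparison that we use is that of the Laplace mechanism (Dwork et al., 2006).

Two other kinds of lower bound do not address our question. Samakhoana and Grimmer (2025) bound the quality of smoothings of the maximum, rather than the number of queries. Matrix-vector lower bounds for linear programs (e.g., Diakonikolas and Kornowski, 2026) cannot carry over, since at a fixed discount value iteration needs only $O(\log(1/\epsilon))$ products.

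Decreasing the regularization in stages is a familiar technique. It appears as $\epsilon$-scaling in the auction algorithm (Bertsekas, 1988), as homotopy smoothing (Xu et al., 2016), and as annealing in optimal transport (Chizat, 2024; Kemertas et al., 2025). Our algorithm combines it with a threshold rule in the style of Luby and Nisan (1993) and Young (2001). Our lower bound shows that the stages are necessary, and quantifies what each one gains.

Finally, the inequalities of Turán (1953) and Nazarov (1993) bound an exponential polynomial by its values on one set; see Brudnyi and Yomdin (2013) for multivariate and discrete versions. We need a version in which different terms are controlled by different sets. Its proof follows the pattern of Abel–Goncharov interpolation.

## 3 Contributions

1. We give a first-order method that uses $k$ regularization levels and reaches error $\epsilon$ in $\widetilde O(k\epsilon^{-1/k}/(1-\gamma)^2)$ queries (Theorem 1). For $k=1$ this improves the bound of Pacchiano et al. by a factor of $|\mathcal S|^{3/2}/\epsilon$, up to logarithms, and removes their assumption on state visitation.
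2. We prove a Turán-type inequality for a staircase of cubes, with constants that do not depend on the size or the spacing of the exponents (Theorem 2).
3. We prove that any randomized method making $T$ exact queries at $k$ levels has error at least $(CT\log|\mathcal S|)^{-k}$ on some MDP with $O(kT)$ states (Theorem 3). The MDP satisfies all the assumptions of Pacchiano et al. This is our main result. It covers Newton and tensor methods, as well as $k$ rounds of iterated REPS.

## 4 Background

### 4.1 The REPS objective

An *instance* consists of finite sets $\mathcal S,\mathcal A$, transition laws $P_{s,a}$, rewards $r_{s,a}$, an initial law $\mu$, a discount $\gamma\in(0,1)$, and a reference distribution $q$ on $\mathcal S\times\mathcal A$. A policy $\pi$ has value vector $v^\pi$ and normalized discounted visitation distribution $\lambda^\pi$. The optimal value vector is $v^\star$. Pacchiano et al. work under three assumptions.

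**Assumption 1.** All rewards lie in $[0,1]$.

**Assumption 2.** $q_{s,a}\ge\beta>0$ for all $s,a$.

**Assumption 3.** $\sum_a\lambda^\pi_{s,a}\ge\rho>0$ for all $\pi$ and $s$.

The advantage of $v\in\mathbb R^{\mathcal S}$ is $A^v_{s,a}=r_{s,a}+\gamma\langle P_{s,a},v\rangle-v_s$. At *regularization level* $\eta>0$, the REPS objective is, up to an additive constant,
$$
J_\eta(v)=(1-\gamma)\langle\mu,v\rangle+F_\eta(v),\qquad F_\eta(v)=\frac1\eta\log\sum_{s,a}q_{s,a}e^{\eta A^v_{s,a}}.
$$
The associated policy is $\pi_{\eta,v}(a|s)\propto q_{s,a}e^{\eta A^v_{s,a}}$. For $\eta=\infty$ we take the greedy limit. We measure error by
$$
\operatorname{loss}(\pi)=(1-\gamma)\langle\mu,v^\star-v^\pi\rangle=-\sum_{s,a}\lambda^\pi_{s,a}A^{v^\star}_{s,a}.\tag{1}
$$
This is the quantity bounded in the proof of Theorem 2 of Pacchiano et al. Our upper bounds control the larger quantity $(1-\gamma)\|v^\star-v^\pi\|_\infty$. Hence all our results also hold for the criterion $\|v^\star-v^\pi\|_\infty\le\epsilon$, with $(1-\gamma)\epsilon$ in place of $\epsilon$.

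### 4.2 Dual methods

**Definition 1.** A *$(k,T)$-method of order $p$* knows $\mathcal S,\mathcal A,\gamma,\mu,\beta,\rho$. It makes at most $T$ adaptive, possibly randomized queries $(\eta,v)\in(0,\infty)\times\mathbb R^{\mathcal S}$, using at most $k$ distinct values of $\eta$. Each query returns $J_\eta(v),\nabla J_\eta(v),\dots,\nabla^pJ_\eta(v)$ exactly. The method then outputs any $\hat\eta\in(0,\infty]$ and $\hat v$, and its loss is that of $\pi_{\hat\eta,\hat v}$.

The method's rules are Borel measurable, and computation between queries is free. The accelerated method of Pacchiano et al. has $k=p=1$. We write $C_p$ for constants that depend only on $p$.

**Remark 1 (iterated REPS).** Suppose round $j$ uses the step $\eta_j-\eta_{j-1}>0$, with $\eta_0=0$, returns $v_j$, and multiplies the reference distribution by $\exp((\eta_j-\eta_{j-1})A^{v_j})$. Since $A^v$ is affine in $v$, the new reference is proportional to $q\exp(\eta_jA^{\bar v_j})$, where $\bar v_j=\eta_j^{-1}\sum_{i\le j}(\eta_i-\eta_{i-1})v_i$. A query to the objective of round $j$ is therefore a query to $J_{\eta_j}$. Allowing one more query per round for the normalizing constant, $k$ rounds with $T$ queries in total form a $(k,T+k)$-method. This is the usual link between mirror descent and annealing (see Kemertas et al., 2025).

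**Remark 2 (scope).** Put $\lambda_{s,a}=q_{s,a}e^{\eta(A^v_{s,a}-F_\eta(v))}$ and $\lambda_s=\sum_a\lambda_{s,a}$. Then
$$
-\partial_sF_\eta(v)=\lambda_s-\gamma\sum_{s',a}\lambda_{s',a}P_{s',a}(s).\tag{2}
$$
A method that saw the two terms separately could form the soft Bellman backup $v_s+F_\eta(v)+\eta^{-1}\log\lambda_s$, and would converge linearly at one level. Our lower bound concerns solvers that access the MDP through its dual objective. It separates those that use one level exponentially from value iteration.

## 5 Upper Bounds

Only Assumptions 1 and 2 are used in this section. Define
$$
\Delta_s(v)=\max_aA^v_{s,a},\qquad H_\eta(v)=\Big\{s:-\partial_sF_\eta(v)\ge\frac{1-\gamma}{2|\mathcal S|}\Big\},\qquad\iota=\log\frac{4|\mathcal S|}{(1-\gamma)\beta}.
$$

### 5.1 Structural results

The gradient does not reveal the Bellman residuals $\Delta_s$. It does identify a set of states whose residuals are nearly maximal, and raising their values makes progress.

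**Lemma 1.** For all $\eta>0$ and $v$:

(a) $\max_s\Delta_s(v)-\eta^{-1}\log(1/\beta)\le F_\eta(v)\le\max_s\Delta_s(v)$.

(b) $(1-\gamma)\|v^\star-v^{\pi_{\eta,v}}\|_\infty\le\max_s\Delta_s(v)-\min_s\Delta_s(v)+\eta^{-1}\log(1/\beta)$.

(c) Every $s\in H_\eta(v)$ has $\Delta_s(v)\ge F_\eta(v)-\eta^{-1}\log\frac{2|\mathcal S|}{1-\gamma}$.

(d) $F_\eta\big(v+\frac{1-\gamma}{2\eta}\mathbf 1_{H_\eta(v)}\big)\le F_\eta(v)-\frac{(1-\gamma)^2}{8\eta}$.

The proof is in Appendix A.

### 5.2 Convergence rates

> **Algorithm 1 (threshold descent).** Input: $\epsilon\in(0,1)$ and $k\ge1$. Start from $v=0$.
>
> For $j=1,\dots,k$:
> 1. Set $\eta_j=3\iota\,\epsilon^{-j/k}$.
> 2. While $F_{\eta_j}(v)>\iota/\eta_j$, replace $v$ by $v+\frac{1-\gamma}{2\eta_j}\mathbf 1_{H_{\eta_j}(v)}$.
>
> Return $\pi=\pi_{\eta_k,v}$.

**Theorem 1.** Algorithm 1 makes at most $26k\iota\,\epsilon^{-1/k}/(1-\gamma)^2$ first-order queries, and $(1-\gamma)\|v^\star-v^\pi\|_\infty\le\epsilon$.

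*Proof.* Initially all $\Delta_s$ lie in $[0,1]$. An update does not decrease $\Delta_s$ outside $H_{\eta_j}(v)$. Inside this set it decreases $\Delta_s$ by at most $1/(2\eta_j)$, while Lemma 1(c) gives $\Delta_s\ge(\log2)/\eta_j$ before the update. So all $\Delta_s$ stay nonnegative.

By Lemma 1(a), stage $j$ ends with $\max_s\Delta_s\le2\iota/\eta_j\le\epsilon^{j/k}$. Each stage $j$ therefore starts with $F_{\eta_j}\le\epsilon^{(j-1)/k}$. By Lemma 1(d) it makes at most $24\iota\epsilon^{-1/k}/(1-\gamma)^2+1$ updates, and one further query. At the end, Lemma 1(b) bounds the error by $3\iota/\eta_k=\epsilon$. ∎

Taking $k=\lceil\log(1/\epsilon)\rceil$ gives a logarithmic rate. When there are few states, one level suffices.

**Proposition 1.** A deterministic first-order method with one level achieves the same accuracy in $O\big(|\mathcal S|\log\frac{2|\mathcal S|\iota}{(1-\gamma)\epsilon}\big)$ queries.

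This is an application of cutting planes, proved in Appendix A.

## 6 Lower Bounds

### 6.1 Structural results for exponential polynomials

Fix integers $d,T,p\ge1$ and $\delta\in(0,1]$. Let $\mathcal F$ be the class of functions on $\mathbb R^d$ that are sums of at most $T+1$ terms $Qe^{\ell}$, with $\ell$ real affine and $Q$ a real polynomial of degree at most $p$. A *cube* is a translate of $[0,\delta/\sqrt d]^d$, so it has diameter $\delta$. Unmarked norms are Euclidean for vectors and Frobenius for tensors. Put
$$
K=(p+1)(T+1),\qquad\Lambda=8d^2K^3/\delta,\qquad\Gamma=(6\Lambda/\delta)^{p+1}.
$$

**Lemma 2 (nets).** There is a set $\mathcal N\subset[0,\delta/\sqrt d]^d$ of at most $(2dT)^{C_p}$ points with the following property. For a cube $B$, let $\mathcal N(B)\subset B$ be the translate of $\mathcal N$, and put $\|\phi\|_B=\max_{\mathcal N(B)}|\phi|$. Then for every $\phi\in\mathcal F$:

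(a) $\|\phi\|_B=0$ only if $\phi\equiv0$;

(b) some $y\in B$ satisfies $\|\nabla^j\phi(y)\|\le\Lambda^j\|\phi\|_B$ for all $0\le j\le K$.

**Theorem 2 (staircase inequality).** Let $t\le T$ and $\alpha\ge0$. Let $B_1,\dots,B_{t+1}$ be cubes whose union has diameter at most $3$. Let $\ell_1,\dots,\ell_t$ be affine with $\|\nabla\ell_\tau\|\ge1$, and suppose that
$$
\ell_\tau(y)-\ell_\tau(y')\ge\delta\|\nabla\ell_\tau\|+\alpha(\tau'-\tau)\qquad(\tau<\tau'\le t+1,\ y\in B_\tau,\ y'\in B_{\tau'}).\tag{3}
$$
Then every $\phi=\sum_{\tau=1}^tQ_\tau e^{\ell_\tau}$ with $\deg Q_\tau\le p$ satisfies
$$
\max_{B_{t+1}}|\phi|\le\sum_{\tau=1}^t(\Gamma e^{-\alpha})^{t+1-\tau}\|\phi\|_{B_\tau}.
$$

Both results are proved in Appendix B. Condition (3) says that term $\tau$ decays along the later cubes. It says nothing about the earlier cubes, and the terms may nearly cancel. The useful feature is that cube $\tau$ is charged only for the terms from $\tau$ onward. A logarithmic gap $\alpha$ between consecutive steps is therefore enough.

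### 6.2 The hard instances

Fix $\gamma\in[1/2,1)$ and $1\le k\le T$. Put $m=4000T$, choose an integer $n\ge m$, and let $d=3n$ and $\delta=1/(3200md)$. With $\mathcal N$ and $\Gamma$ as above, set
$$
|\mathcal S|=(k+1)d,\qquad|\mathcal A|=d|\mathcal N|\big(1+(k+1)m\big),\qquad N=|\mathcal S||\mathcal A|,
$$
$$
W=4^{k+1}N^3,\qquad\alpha=\log(2\Gamma N^3),\qquad R=4m\alpha.
$$
Note that $N\le|\mathcal S|^{C_p}$ and $R\le C_pT\log|\mathcal S|$.

The initial law is uniform. The MDP is a disjoint union of $k+1$ independent *blocks* of $d$ states. Block $c\in\{0,\dots,k\}$ has *scale* $h=R^{-c}/(k+2)$ and *window* $(1/h,R/h)$. The windows are disjoint, so a method with $k$ levels misses at least one of them. We will show that it fails on that block.

**States.** A block has $2n$ *ranked states*, grouped into $n$ pairs, and one *decision state* for each pair. Each ranked state $i$ has an independent *rank* $L_i$, uniform on $\{1,\dots,m\}$. At a decision state, every action has reward $1-h$ and mass $1$. One action leads to the first member of the pair, and the others lead to the second.

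**Actions as points.** Identify
$$
X=\Big\{(z,b)\in\mathbb R\times\mathbb R^d:\sum_sb_s=\gamma-1\Big\}
$$
isometrically with $\mathbb R^d$. At a ranked state $i$, the point $(z,b)$ stands for the action with reward $1-h+hz$ and transition law $(b+e_i)/\gamma$, where $e_i$ is the $i$th unit vector. With $v$ restricted to the block, $\eta A^v$ at this action equals
$$
\ell_{\eta,v}(z,b)=\eta\big(1-h+hz+\langle b,v\rangle\big).
$$
So actions are points of $X$, and queries are affine functions on $X$.

Let $u$ be the uniform law on the block, and put $\theta_l=(m+1-l)/(2m)$. For a ranked state $i$, a rank $l$, and any state $j$ of the block, let $B(i,l,j)\subset X$ be the cube with center
$$
\Big(\theta_l,\ \gamma\Big[u+\frac{\theta_l}{100}(e_j-u)\Big]-e_i\Big).
$$
A smaller rank thus means a larger reward. The tilt toward $j$ is needed to handle queries of large norm.

State $i$ has two kinds of actions, counted with multiplicity.

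* **Primary actions** are the points of $\mathcal N(B(i,L_i,j))$, for all $j$. Each has mass $w$.
* **Shadow actions** are the points $(z-\nu,b)$ with $(z,b)\in\mathcal N(B(i,l,j))$, for all $l$, all $j$ and $\nu=1,\dots,k+1$. Each has mass $Ww$. Their locations do not depend on the ranks.

Each of these actions has its own independent *weight* $w$, with the Laplace density $\frac N2e^{-N|w-1|}$. The reference distribution $q$ is the vector of masses, normalized over all blocks. The instance is *valid* if all weights lie in $[1/2,3/2]$, which fails with probability at most $Ne^{-N/2}<0.01$.

A policy *favors* the member of a pair to which it moves from the decision state with probability at least $1/2$, with ties going to the first. It *misjudges* the pair if the favored member has rank above $3m/4$ and the other has rank at most $m/2$.

**Lemma 3.** A valid instance is an MDP satisfying Assumptions 1–3 with $\beta=1/(3WN)$ and $\rho=1/(4|\mathcal S|)$. The union of the cubes $B(i,l,j)$ has diameter at most $3$. A policy that misjudges at least $n/128$ pairs in a block of scale $h$ has loss greater than $10^{-5}h/(k+1)$.

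The proof is in Appendix C.

### 6.3 What the queries reveal

Fix one block, and condition on the other blocks and on the method's random seed. For a function $\phi$ on $X$, let $\mathcal M(\phi)$ be the sum of $\phi$ over the block's primary and shadow actions, weighted by their masses. A *measurement at $\ell$* returns $\mathcal M(Qe^\ell)$ for all $Q$ in a fixed basis of the polynomial functions on $X$ that have degree at most $p$ and depend only on $b$.

A measurement at $\ell_0=0$ gives the normalizing constant of $q$. After that, a measurement at $\ell_{\eta,v}$ determines the oracle's answer at $(\eta,v)$. We can therefore simulate the method by measurements, with three conventions.

* If the linear part of $\ell$ has occurred before, we rescale the earlier answer instead of measuring again.
* If the method asks for a level in the block's window, or invalid weights make its next step undefined or over budget, we stop it and assign a fixed output.
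* We pad the run to exactly $T$ further measurements after $\ell_0$, using new queries with $\eta h\ge R$.

This gives a deterministic adaptive sequence $\ell_0,\dots,\ell_T$ with distinct linear parts. Each measurement is either *hot* ($\eta h\le1$) or *cold* ($\eta h\ge R$). The hot ones use at most $k+1$ values of $\eta$, including $0$. The favored members are functions of the answers, because the decision states involve no unknown data.

For the analysis we expose some ranks along the way. Each *hidden* ranked state has a known lower bound $\underline L_i$ on its rank. Initially all are hidden and $\underline L_i=1$. A *probe* of $i$ asks whether $L_i=\underline L_i$. If so, $i$ becomes *exposed*; otherwise $\underline L_i$ increases by one. For a cold measurement at $(\eta,v)$, let $\bar v$ be the mean of $v$ over the block, and define
$$
G=h+\frac\gamma{100}\big(\max_jv_j-\bar v\big),\qquad\operatorname{score}(i,l)=G\theta_l-v_i.
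$$
Each cold measurement is accompanied by two steps.

1. **Race.** Repeatedly probe the hidden state with the largest $\operatorname{score}(i,\underline L_i)$, breaking ties in a fixed order, until a probe succeeds. The exposed state is the *winner*. If no state is hidden, do nothing.
2. **Sweep.** Probe each remaining hidden state once.

Let $\mathcal G_t$ record the answers and probe outcomes through measurement $t$. The rank vectors consistent with these outcomes form a box $\mathcal R_t$: exposed ranks are fixed, and each hidden rank ranges over $\{\underline L_i,\dots,m\}$. The central lemma says that the exact answers reveal little more than the probes do.

**Lemma 4.** For $0\le t\le T$, the conditional law of $L$ given $\mathcal G_t$ is at most twice the uniform law on $\mathcal R_t$.

Since few probes are made, many pairs remain undecided.

**Lemma 5.** For each block, the following event has probability at most $3e^{-5T}$: the instance is valid, the method queries no level in the block's window, and its policy misjudges fewer than $n/128$ of the block's pairs.

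These lemmas are proved in Appendices D and E.

### 6.4 Query complexity

**Theorem 3.** Let $p\ge1$, $\gamma\in[1/2,1)$, $1\le k\le T$ and $n\ge4000T$. There is a distribution over instances satisfying Assumptions 1–3, with uniform $\mu$ and
$$
|\mathcal S|=3(k+1)n,\qquad|\mathcal A|\le|\mathcal S|^{C_p},\qquad\beta\ge4^{-k}|\mathcal S|^{-C_p},\qquad\rho=\frac1{4|\mathcal S|},
$$
on which every $(k,T)$-method of order $p$ has, with probability at least $9/10$,
$$
\operatorname{loss}>\big(C_pT\log|\mathcal S|\big)^{-k}.
$$

*Proof.* Take the distribution of Section 6.2, conditioned on validity. The probability that the event of Lemma 5 occurs for some block is at most $3(T+1)e^{-5T}/0.99<1/10$. Suppose it occurs for none. The method misses one of the $k+1$ windows, so it misjudges at least $n/128$ pairs in that block. By Lemma 3 its loss exceeds
$$
\frac{10^{-5}}{(k+1)(k+2)R^k}\ge(6\cdot10^5R)^{-k}.
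$$
Finally, $R\le C_pT\log|\mathcal S|$. ∎

**Corollary 1.** Let $|\mathcal S|$ be a multiple of $3(k+1)$, and let $T\ge k$. Suppose a $(k,T)$-method of order $p$ has loss at most $\epsilon$, with probability at least $1/2$, on every instance with the parameters in Theorem 3. Then
$$
T\ge\min\Big\{\frac{|\mathcal S|}{12000(k+1)},\ \frac{\epsilon^{-1/k}}{C_p\log|\mathcal S|}\Big\}.
$$

For fixed $k,p,\gamma$, these instances have $\iota=O(\log|\mathcal S|)$. Theorem 1 and Proposition 1 therefore match Corollary 1, and the query complexity is
$$
\widetilde\Theta\big(\min\{|\mathcal S|,\ \epsilon^{-1/k}\}\big),
$$
where only logarithms of $|\mathcal S|$ and $1/\epsilon$ are suppressed.

In Theorem 3 the method sees $q$ only through the oracle. In the one-level setting of Pacchiano et al., we can take $q$ to be uniform and known, at the cost of one logarithm.

**Corollary 2.** Let $\gamma,\mathcal S,\mathcal A,T$ be as in Theorem 3 with $k=1$. Consider a method of order $p$ that uses one preset $\eta$ for its $T$ queries and for its output policy. Suppose it has loss at most $\epsilon$, with probability at least $1/2$, on every instance with uniform $q$ and $\mu$ that satisfies Assumptions 1 and 3 with $\rho=1/(4|\mathcal S|)$. Then $\epsilon\ge1/(C_pT\log^2|\mathcal S|)$.

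The proof is in Appendix F.

## 7 Conclusion

Optimizing one REPS objective can match the $1/\epsilon$ rate of saddle-point methods. Up to logarithms, no solver that sees a fixed number of its derivatives can do better on large MDPs. With $k$ levels, the exponent becomes exactly $1/k$.

Several questions remain. Our bounds differ by a factor of $(1-\gamma)^{-2}$, so the dependence on the horizon is not settled. The hard instances have polynomially many actions, and we do not know whether a bounded number suffices. For $k\ge2$ we have not made $q$ uniform. Finally, our model does not cover the stochastic algorithm of Pacchiano et al., which observes individual transitions.

## Appendix A. Proofs for Section 5

### A.1 Proof of Lemma 1

Part (a) follows from $q\ge\beta$ and $\sum q=1$.

For (b), write $\pi=\pi_{\eta,v}$ and $A^\pi_s=\sum_a\pi(a|s)A^v_{s,a}$. Since $\mathrm{KL}(\pi(\cdot|s)\,\|\,q(\cdot|s))\ge0$,
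$$
A^\pi_s\ge\frac1\eta\log\sum_aq(a|s)e^{\eta A^v_{s,a}}\ge\Delta_s(v)-\frac{\log(1/\beta)}\eta.
$$
The identity $v^\pi-v=(I-\gamma P^\pi)^{-1}A^\pi$ gives $(1-\gamma)(v^\pi-v)\ge\min_s\Delta_s-\eta^{-1}\log(1/\beta)$ entrywise. The same identity for an optimal policy gives $(1-\gamma)(v^\star-v)\le\max_s\Delta_s$. Subtracting proves (b).

For (c), equation (2) gives $-\partial_sF_\eta\le\lambda_s\le e^{\eta(\Delta_s-F_\eta)}$.

For (d), the numbers $-\partial_sF_\eta$ sum to $1-\gamma$, so their sum over $H=H_\eta(v)$ is at least $(1-\gamma)/2$. Adding $\sigma\mathbf 1_H$ to $v$, with $\sigma>0$, changes each advantage by at most $\sigma$. Hoeffding's lemma under $\lambda$ gives
$$
F_\eta(v+\sigma\mathbf 1_H)\le F_\eta(v)-\sigma(1-\gamma)/2+\eta\sigma^2/2.
$$
Take $\sigma=(1-\gamma)/(2\eta)$. ∎

### A.2 Proof of Proposition 1

Let $\eta=3\iota/\epsilon$ and $\bar J(v)=(1-\gamma)\bar v+F_\eta(v)$, where $\bar v$ is the mean over all states. This function is invariant under adding a constant to $v$, and $\bar J(0)\in[0,1]$. Applying Lemma 1(a) with a state that minimizes $v$ gives $\bar J(v)\ge(1-\gamma)(\bar v-\min_sv_s)-1$. So a global minimizer lies in the box $\|v\|_\infty\le2|\mathcal S|/(1-\gamma)$. On this box $|\bar J|\le1+4|\mathcal S|/(1-\gamma)$, because $\|\nabla\bar J\|_1\le2$.

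For a convex function bounded in absolute value by $M$ on a convex body in $\mathbb R^D$, the center of gravity method has error at most $2M(1-1/e)^{t/D}$ after $t$ queries (Bubeck, 2015, Theorem 2.1). Within the stated budget it therefore finds $v$ with
$$
\bar J(v)-\min\bar J\le\frac{(1-\gamma)^2}{8\eta|\mathcal S|^2}.
$$
Hoeffding's lemma gives $\bar J(v+\sigma e_s)\le\bar J(v)+\sigma\partial_s\bar J(v)+\eta\sigma^2/2$ for all real $\sigma$. Hence $|\partial_s\bar J(v)|\le(1-\gamma)/(2|\mathcal S|)$ for every $s$, and so $H_\eta(v)=\mathcal S$. By Lemma 1(a) and (c), all $\Delta_s(v)$ are within $\iota/\eta$ of $F_\eta(v)$. Lemma 1(b) bounds the error by $3\iota/\eta=\epsilon$. ∎

## Appendix B. Exponential Polynomials

### B.1 Proof of Lemma 2

We use two standard results.

* Suppose a class of sets has $D$ real parameters, and membership can be decided with $M$ arithmetic operations, comparisons and evaluations of $\exp$. Then its VC dimension is $O(D^2M^2)$ (Karpinski and Macintyre, 1997; Anthony and Bartlett, 1999, Theorem 8.14).
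* For such a class of VC dimension $V\ge1$ and any probability measure, some set of $O(V)$ points meets every member of measure greater than $1/2$ (Haussler and Welzl, 1987; Blumer et al., 1989).

Apply them to the sets $\{|\phi|>c\}$, with $\phi\in\mathcal F$ and $c\ge0$, and to the uniform measure on the cube. Here $D,M\le(2dT)^{C_p}$, which gives $\mathcal N$. The class $\mathcal F$ is translation invariant, so the translates of $\mathcal N$ serve all cubes. The set $\{|\phi|>\|\phi\|_B\}$ misses $\mathcal N(B)$. Thus, for $y$ uniform on $B$,
$$
\Pr\big(|\phi(y)|\le\|\phi\|_B\big)\ge1/2.\tag{4}
$$
Part (a) follows by analyticity. For (b) we may assume $\|\phi\|_B>0$.

Restrict $\nabla^j\phi$ to a line parallel to a coordinate axis, and call the resulting vector function $f$. Its entries lie in one space of real exponential polynomials, spanned by at most $K$ functions $x^ie^{a_tx}$ with $i\le p$. In particular, the values of $f$ span a subspace of dimension at most $K$.

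Let $g$ be a coordinate of $f$ in an orthonormal basis of that subspace. By the usual Rolle argument, $g'$ either vanishes identically or has fewer than $K$ real zeros. So $g$ is monotone on each of at most $K$ intervals, and $\int_{\{|g|\le c\}}|g'|\le2Kc$ for every $c>0$. Summing over coordinates gives
$$
\int_{\{\|f\|\le c\}}\|f'\|\le2K^2c.
$$
Average over parallel lines and sum over the $d$ directions. Since the cube has side $\delta/\sqrt d$,
$$
\mathbb E\Big[\|\nabla^{j+1}\phi(y)\|\,\mathbf 1\{\|\nabla^j\phi(y)\|\le c\}\Big]\le\frac{2d^{3/2}K^2c}\delta\le\frac{\Lambda c}{4K}.
$$
Take $c=\Lambda^j\|\phi\|_B$. By Markov's inequality, the probability that the bound in (b) holds for $j$ but fails for $j+1$ is at most $1/(4K)$. Summing over $j<K$ and using (4), all the bounds hold with probability at least $1/4$. ∎

### B.2 Proof of Theorem 2

We remove the terms of $\phi$ from last to first by differentiation, and then integrate back, starting each integration in a different cube.

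For $\tau\le t$, let $y_\tau\in B_\tau$ be the point given by Lemma 2(b) for $\phi$. Let $y_{t+1}\in B_{t+1}$ be arbitrary. On tensor-valued functions define
$$
D_\tau\psi=e^{\ell_\tau}\nabla(e^{-\ell_\tau}\psi)=\nabla\psi-\nabla\ell_\tau\otimes\psi.
$$
Set
$$
\psi_t=\phi,\qquad\psi_{\tau-1}=\frac{D_\tau^{p+1}\psi_\tau}{\|\nabla\ell_\tau\|^{p+1}}.
$$
Each $D_\tau$ preserves the exponents of all terms and does not raise their degrees. Moreover, $D_\tau^{p+1}$ annihilates the term with exponent $\ell_\tau$. Hence $\psi_0=0$.

The operator $D_\tau/\|\nabla\ell_\tau\|$ is $\nabla$ times a scalar of size at most one, minus the tensor product with a unit vector. Expanding a product of such operators and using the choice of $y_\tau$ gives, for $0\le j\le p$,
$$
\|D_\tau^j\psi_\tau(y_\tau)\|\le\|\nabla\ell_\tau\|^j(2\Lambda)^{(p+1)(t+1-\tau)}\|\phi\|_{B_\tau}.\tag{5}
$$

For $0\le\tau\le t$, define
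$$
\mathcal C_\tau=\operatorname{conv}\{(y_{\tau'},\tau'):\tau<\tau'\le t+1\}\subset\mathbb R^{d+1},\qquad M_\tau=\max_{(y,s)\in\mathcal C_\tau}e^{\alpha s}\|\psi_\tau(y)\|.
$$
Fix $\tau\ge1$ and $(y,s)\in\mathcal C_\tau$. Put $\xi=y-y_\tau$ and $g=\ell_\tau(y_\tau)-\ell_\tau(y)-\alpha(s-\tau)$. By (3) and convexity, $g\ge\delta\|\nabla\ell_\tau\|$. Since $\|\xi\|\le3$,
$$
\|\xi\|\,\|\nabla\ell_\tau\|\le3g/\delta.\tag{6}
$$
Apply Taylor's formula to $e^{-\ell_\tau}\psi_\tau$ on the segment from $y_\tau$ to $y$, and multiply by $e^{\alpha s+\ell_\tau(y)}$:
$$
\begin{aligned}
e^{\alpha s}\psi_\tau(y)={}&e^{\alpha\tau}e^{-g}\sum_{j=0}^p\frac1{j!}D_\tau^j\psi_\tau(y_\tau)[\xi^j]\\
&+\int_0^1\frac{(1-\sigma)^p}{p!}e^{-(1-\sigma)g}\,e^{\alpha(\tau+\sigma(s-\tau))}D_\tau^{p+1}\psi_\tau(y_\tau+\sigma\xi)[\xi^{p+1}]\,d\sigma.
\end{aligned}
$$
Here $[\xi^j]$ contracts the $j$ new indices with $\xi$.

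To bound the sum, use (5), (6) and $e^{-g}\sum_jg^j/j!\le1$. To bound the integral, note that $(y_\tau+\sigma\xi,\ \tau+\sigma(s-\tau))\in\mathcal C_{\tau-1}$, and use (6) together with
$$
\int_0^1\frac{(1-\sigma)^p}{p!}e^{-(1-\sigma)g}\,d\sigma\le g^{-(p+1)}.
$$
We obtain
$$
M_\tau\le(3/\delta)^{p+1}\Big[(2\Lambda)^{(p+1)(t+1-\tau)}e^{\alpha\tau}\|\phi\|_{B_\tau}+M_{\tau-1}\Big].
$$
Since $M_0=0$, this gives $M_t\le\sum_\tau\Gamma^{t+1-\tau}e^{\alpha\tau}\|\phi\|_{B_\tau}$. Finally, $M_t=e^{\alpha(t+1)}|\phi(y_{t+1})|$. ∎

## Appendix C. Proof of Lemma 3

**The model is well defined.** Every point $(z,b)$ of $B(i,l,j)$ is within $\delta/2$ of its center. Thus $0<z<1$, and all rewards lie in $[1-(k+2)h,1]\subseteq[0,1]$.

The vector $P=(b+e_i)/\gamma$ sums to one and is within Euclidean distance $\delta$ of $u+\frac{\theta_l}{100}(e_j-u)$. Since $\theta_l\le1/2$,
$$
P(s)\ge\frac1{2d}\ \text{ for every state $s$ of the block},\qquad\mathrm{TV}(P,u)\le\frac1{200}+\frac{\sqrt d\,\delta}2\le\frac1{100}.\tag{7}
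$$
Also $\|b\|^2=\|\gamma P-e_i\|^2\le2$, so the union of the cubes has diameter at most $\sqrt{1+8}=3$.

**The assumptions hold.** All masses lie in $[1/2,3W/2]$, which gives $\beta$. Each block has visitation mass $1/(k+1)$. Within a block, the initial law and every transition law give the ranked states probability at least $1/2$. So these states carry at least half of the block's mass. The flow equation and (7) give
$$
(k+1)\sum_a\lambda^\pi_{s,a}\ge\frac{1-\gamma}d+\frac\gamma{4d}\ge\frac1{4d},
$$
which is the claim for $\rho$.

**Ranks order the values.** On the block write $v^\star=\frac{1-h}{1-\gamma}+hU$. Then $U$ is the optimal value vector when an action at a ranked state pays its $z$-coordinate and decision states pay zero. Every state has an action with nonnegative pay, so $0\le U\le1/(1-\gamma)$.

Let $\bar U$ be the mean of $U$, and let $\omega=\max U-\min U$. Shadow actions have negative $z$-coordinates, so the largest pay at state $i$ is within $\delta$ of $\theta_{L_i}$. The Bellman equation and (7) give
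$$
|U_i-\theta_{L_i}-\gamma\bar U|\le\delta+\omega/100.\tag{8}
$$
The decision state of the pair $\{i,i'\}$ has value $\gamma\max(U_i,U_{i'})$, which lies between $\max(U_i,U_{i'})-1$ and $\max(U_i,U_{i'})$. Hence $\omega\le1+1/2+2\delta+\omega/50$, and so $\omega\le2$. The right side of (8) is therefore at most $1/40$.

In a misjudged pair the two values of $\theta$ differ by at least $1/8$. An action leading to the favored member thus has $-A^{v^\star}\ge\gamma h(1/8-1/20)\ge h/30$. Since $A^{v^\star}\le0$ everywhere, (1) gives
$$
\operatorname{loss}\ge\frac n{128}\cdot\frac1{4|\mathcal S|}\cdot\frac12\cdot\frac h{30}=\frac h{92160(k+1)}>\frac{10^{-5}h}{k+1}.\qquad∎
$$

## Appendix D. Proof of Lemma 4

Fix answers $y=(y_0,\dots,y_t)$. They determine $\ell_0,\dots,\ell_t$. The probes then form a deterministic decision tree on $L$, whose leaves are the possible boxes. Fix one such box $\mathcal R$. If it has no hidden state, it is a single point and there is nothing to prove. Otherwise every race so far had a winner.

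**Step 1: the winners form a staircase.** For Steps 1 and 2, number the cold measurements $\tau=1,\dots,t'$. Let $i_\tau$ be the winner of race $\tau$, and let $j_\tau$ maximize the queried vector over the block. Put $B_\tau=B(i_\tau,L_{i_\tau},j_\tau)$. Let $B_{t'+1}$ be any cube $B(i,l,j)$ with $i$ hidden and $l\ge\underline L_i$. We check the hypotheses of Theorem 2.

Consider cold measurement $\tau$, at $\ell=\ell_{\eta,v}$. The gradient of $\ell$ on $X$ is $\eta(h,v-\bar v\mathbf 1)$. Since $\|v-\bar v\mathbf 1\|_1\le2d(\max_jv_j-\bar v)$ and $\gamma\ge1/2$,
$$
1\le\eta h\le\|\nabla\ell\|\le400d\,\eta G,\qquad\text{so}\qquad2\delta\|\nabla\ell\|\le\frac{\eta G}{4m}.
$$
At the center of any cube $B(i,l,j)$, the value of $\ell$ is at most
$$
\eta\big(1-h+\gamma\bar v+\operatorname{score}(i,l)\big),
$$
with equality when $j=j_\tau$.

When race $\tau$ ends, the winner's score at its true rank is at least $\operatorname{score}(i,\underline L_i)$ for every hidden $i$. For $\tau'>\tau$, the state of $B_{\tau'}$ is hidden at that moment and survives $\tau'-\tau$ sweeps. Each sweep raises its lower bound by one, which lowers its score by $G/(2m)$. So $\ell$ drops by at least $\eta G(\tau'-\tau)/(2m)$ from the center of $B_\tau$ to the center of $B_{\tau'}$.

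Passing from centers to arbitrary points $x\in B_\tau$ and $x'\in B_{\tau'}$ costs at most $\delta\|\nabla\ell\|$. Therefore
$$
\ell(x)-\ell(x')\ge\delta\|\nabla\ell\|+\frac{\eta G}{4m}(\tau'-\tau).
$$
Since $\eta G\ge\eta h\ge4m\alpha$, this is (3).

**Step 2: the hidden actions are controlled by the others.** Let $\mathcal E\subset\mathcal F$ be the span of all functions $Qe^\ell$ measured so far. Call an action *fixed* if it is a shadow action or a primary action of an exposed state. The locations of these actions are the same for all $L\in\mathcal R$. For $\phi\in\mathcal E$ put
$$
[\phi]=\max\Big\{\max_{x\text{ fixed primary}}|\phi(x)|,\ \ W\max_{x\text{ shadow}}|\phi(x)|\Big\}.
$$
We claim that for every $L\in\mathcal R$ and every primary action $x$ of a hidden state,
$$
|\phi(x)|\le3N^{-3}[\phi].\tag{9}
$$

First we remove the hot terms. Taking the product over the distinct hot values of $\eta$, write
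$$
\prod_\eta(1-e^{\eta h}\zeta)=\sum_{\nu=0}^{k+1}\chi_\nu\zeta^\nu.
$$
Then $\chi_0=1$ and $\sum_\nu|\chi_\nu|\le(1+e)^{k+1}\le4^{k+1}$. Define $\tilde\phi(z,b)=\sum_\nu\chi_\nu\phi(z-\nu,b)$. This operation multiplies a term $Q(b)e^{\ell_{\eta,v}}$ by the value of the polynomial at $\zeta=e^{-\eta h}$. Hence $\tilde\phi$ contains only cold terms.

For every point $x=(z,b)$ of every net $\mathcal N(B(i,l,j))$, the points $(z-\nu,b)$ with $1\le\nu\le k+1$ are shadow actions. Thus
$$
|\tilde\phi(x)-\phi(x)|\le4^{k+1}[\phi]/W=N^{-3}[\phi].\tag{10}
$$
The net of each $B_\tau$, $\tau\le t'$, consists of fixed primary actions, so $\|\tilde\phi\|_{B_\tau}\le2[\phi]$. For a hidden primary action $x$, Theorem 2 and $\Gamma e^{-\alpha}=1/(2N^3)$ now give
$$
|\tilde\phi(x)|\le2[\phi]\sum_{j\ge1}(2N^3)^{-j}\le2N^{-3}[\phi].
$$
This also holds if $t'=0$, since then $\tilde\phi=0$. Together with (10), it proves (9).

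**Step 3: comparing densities.** Regard $\ell_0,\dots,\ell_t$ as fixed in advance. For $L\in\mathcal R$, the vector of answers has the form
$$
\Phi w'+\Psi_Lw'',
$$
where $w'$ lists the weights of the fixed actions and $w''$ those of the hidden primary actions. The matrix $\Phi$ does not depend on $L\in\mathcal R$. If $\xi$ is the coefficient vector of $\phi\in\mathcal E$, then $\|\Phi^\top\xi\|_\infty=[\phi]$.

The measured functions are linearly independent, because the $\ell_\tau$ have distinct linear parts. The shadow actions include the net of a cube. By Lemma 2(a), $\Phi$ therefore has full row rank.

By (9), every column $\psi$ of $\Psi_L$ satisfies $|\langle\xi,\psi\rangle|\le3N^{-3}\|\Phi^\top\xi\|_\infty$ for all $\xi$. The right side is the support function of the compact convex set $\{\Phi c:\|c\|_1\le3N^{-3}\}$, so $\psi$ belongs to this set. Consequently $\Psi_Lw''=\Phi c$ for some $c$ with $\|c\|_1\le3N^{-3}\|w''\|_1$.

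Let $f_0$ be the density of $\Phi w'$, obtained by integrating the density of $w'$ over the fibers of $\Phi$. A translation by $c$ changes the density of $w'$ by a factor of at most $e^{N\|c\|_1}$. Hence
$$
|\log f_0(y-\Phi c)-\log f_0(y)|\le N\|c\|_1.
$$
The density of the answers is $f_L(y)=\mathbb Ef_0(y-\Psi_Lw'')$. A single weight satisfies
$$
\mathbb Ee^{3N^{-2}|w|}\le\frac{e^{3N^{-2}}}{1-3N^{-3}}\le e^{4N^{-2}},
$$
and $w''$ has at most $N$ independent entries. Using $\mathbb Ee^{-Z}\ge1/\mathbb Ee^Z$ for the lower bound, we get
$$
e^{-4/N}\le f_L(y)/f_0(y)\le e^{4/N}\qquad\text{for all }L\in\mathcal R.\tag{11}
$$

**Step 4: adaptivity.** Given $L$, the adaptive answers also have density $f_L(y)$ at $y$, where $f_L$ is computed for the measurements that $y$ determines. To see this, argue by induction on the number of measurements. Given the earlier answers, the weights have their prior density restricted to the affine subspace cut out by those answers, and the next measurement is determined. The joint conditional law of the weights and the next answer is then the same as when all these measurements are fixed in advance. The conditional densities of the answers thus agree in the two experiments, and so do their products.

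The prior on $L$ is uniform, so the posterior given $\mathcal G_t$ is proportional to $f_L(y)\mathbf 1\{L\in\mathcal R\}$. By (11) it is at most $e^{8/N}\le2$ times the uniform law on $\mathcal R$. ∎

## Appendix E. Proof of Lemma 5

If the instance is valid and the method avoids the window, the simulation of Section 6.3 reproduces its output. It is therefore enough to bound the probability that the simulation misjudges fewer than $n/128$ pairs.

**Few probes are made.** Let $Z_t$ be the number of probes in the race at measurement $t$, and set $Z_t=0$ if that measurement is hot. Under the uniform law on $\mathcal R_{t-1}$, each probe succeeds with conditional probability at least $1/m$. So $Z_t$ is stochastically dominated by $1+mE$, with $E$ standard exponential. By Lemma 4,
$$
\mathbb E\big[e^{Z_t/(2m)}\mid\mathcal G_{t-1}\big]\le2\cdot2e^{1/(2m)}\le e^2.
$$
Hence $\Pr(\sum_tZ_t>14mT)\le e^{2T-7T}=e^{-5T}$. Outside this event, races and sweeps together make at most $14mT+2nT\le16nT$ probes. At most $n/8$ states are then probed more than $m/4=1000T$ times.

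**Many pairs stay hidden.** The number of states with $L_i\le m/4$ is binomial with parameters $2n$ and $1/4$. By Hoeffding's inequality, it exceeds $5n/8$ with probability at most $e^{-n/64}\le e^{-5T}$.

A state with $L_i>m/4$ that is probed at most $m/4$ times remains hidden, with $\underline L_i\le m/4+1$. Call a pair *intact* if both members end hidden with $\underline L_i\le m/4+1$. Outside the two exceptional events, at most $3n/4$ states fail this condition, so at least $n/4$ pairs are intact.

**Intact pairs are often misjudged.** Condition on $\mathcal G_T$, which determines the intact pairs and the favored members, and suppose at least $n/4$ pairs are intact. Under the uniform law on $\mathcal R_T$ the ranks are independent. In each intact pair, with probability at least $1/16$, the favored member has rank in $(3m/4,m]$ and the other has rank in $(m/4,m/2]$.

The expected number of misjudged pairs under this law is thus at least $n/64$. By Chernoff's bound, there are fewer than $n/128$ with probability at most $e^{-n/512}$. By Lemma 4, the true conditional probability is at most $2e^{-n/512}\le e^{-5T}$. Adding the three error probabilities proves the lemma. ∎

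## Appendix F. Proof of Corollary 2

First consider the instance in which all transitions are uniform, one action at each state has reward $\min\{1,1/\eta\}$, and the other actions have reward zero. For every $v$, the policy $\pi_{\eta,v}$ chooses a zero-reward action with probability at least $1/(1+e)$. Hence $\epsilon\ge\frac14\min\{1,1/\eta\}$.

Let $\kappa=\log(1/\beta)\le C_p\log|\mathcal S|$, with $\beta$ from Theorem 3 for $k=1$. If $\eta\le3\kappa$, the claim already follows. Otherwise $1/\eta\le4\epsilon$.

Given an instance $(P,r,q)$ from Theorem 3, form a new instance with the same transitions, the uniform reference $1/N$, and rewards
$$
r'_{s,a}=\frac{1+r_{s,a}}3+\frac{\log(Nq_{s,a})}\eta.
$$
These lie in $[0,1]$, because $|\log(Nq_{s,a})|\le\kappa$. The new advantages $A'^{\,v}$ satisfy
$$
\frac1Ne^{\eta A'^{\,v}_{s,a}}=e^{\eta/3}\,q_{s,a}\,e^{(\eta/3)A^{3v}_{s,a}}.
$$
So the new instance's oracle at $(\eta,v)$ can be computed from the old one's at $(\eta/3,3v)$, and the two associated policies coincide. This turns the given method into a $(1,T)$-method for the old instance. A policy with loss at most $\epsilon$ in the new instance has loss at most $3(\epsilon+2\kappa/\eta)\le27\kappa\epsilon$ in the old one. Theorem 3 gives $27\kappa\epsilon>1/(C_pT\log|\mathcal S|)$. ∎
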